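# On the Number of Pushes in Successive Approximation Algorithms for Minimum-Cost Circulation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the successive approximation (cost-scaling) algorithm of Goldberg and Tarjan, whose refinement step can be carried out with $O(n^3)$ pushes. We give a deterministic selection rule under which a refinement makes $O(n^2\sqrt m)$ pushes, for arbitrary real capacities, and runs in $O(n^2\sqrt m)$ time using only linked lists. The one change to the generic algorithm is that a push directly after a relabeling may use an edge of reduced cost zero; alternatively, the costs can be rounded. This answers a question raised by Tunçel. The rule prescribes some of the edges as well as the nodes, and choosing nodes alone is not enough: with the usual current edges, every node-selection rule makes $\Omega(n^3)$ pushes on a family of networks with $O(n)$ edges.

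**Key Words.** Network flows, Minimum-cost circulation, Cost scaling, Push-relabel algorithms, Complexity.

## 1. Introduction.

Goldberg and Tarjan extended their preflow-push algorithm for maximum flows [GT1] to minimum-cost circulations [GT2]. For integer costs of absolute value at most $C$, the extension consists of $O(\log(nC))$ *refinements*, each a sequence of pushes and relabelings. A refinement makes $O(n^2m)$ pushes in any order, and $O(n^3)$ pushes if the nodes are processed in topological order. Bertsekas and Eckstein [BE] give the same cubic bound for the closely related $\varepsilon$-relaxation method.

For maximum flows the cubic bound was soon improved. Cheriyan and Maheshwari [CM] proved that the largest-label rule with current edges makes $O(n^2\sqrt m)$ pushes, and Tunçel [T] proved this for every choice of edges; see also [CMe]. Tunçel ended his paper by suggesting that an analog might hold for some version of the successive approximation algorithm. The obstacle is that these proofs use the layers formed by the distance labels. With costs there are no such layers, and a single relabeling can move a node from the end of the topological order to its beginning. As far as we know, $O(n^3)$ has remained the best bound in terms of $n$ and $m$ for any selection rule in a refinement.

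We prove the analog. Our rule makes $O(n^2\sqrt m)$ pushes per refinement (Theorem 2.1), which is $O(n^{5/2})$ on sparse networks. It finds a minimum-cost circulation for integer costs in $O(n^2\sqrt m\log(nC))$ time (Corollary 2.1). It uses the standard operations, except that the push following a relabeling may use an edge of reduced cost zero. This case never occurs if the costs are suitably rounded.

We also show that the literal analogs of the theorems in [CM] and [T] are false. With current edges, no rule for selecting nodes makes $o(n^3)$ pushes on all sparse networks (Theorem 2.2).

These results concern the generic algorithm, which moves flow over one edge at a time and underlies widely used codes [KK]. We do not claim a new record for the running time of the problem itself. Dynamic trees, which move flow along whole paths implicitly, give $O(nm\log(n^2/m))$ time per refinement [GT2]. Double scaling [AGOT] gives bounds that depend on the capacities. For integer data, asymptotically much faster algorithms of other kinds are now known [CKL], [HJS], [W].

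## 2. Minimum-Cost Circulation Problem.

Let $G=(V,E)$ be a connected digraph with $n\ge2$ nodes and $m$ edges, without loops or parallel edges, in which the reverse of each edge is also an edge. Thus $n\le m<n^2$. Each edge has a real capacity $u(v,w)\ge0$ and a real cost $c(v,w)=-c(w,v)$.

**DEFINITION 2.1.** A *pseudoflow* is a function $f$ on $E$ with $f(v,w)=-f(w,v)$ and $f(v,w)\le u(v,w)$. The *excess* of $v$ is $e(v)=\sum_w f(w,v)$, and $v$ is *active* if $e(v)>0$. A *circulation* is a pseudoflow with all excesses zero. The problem is to find a circulation minimizing $\sum c(v,w)f(v,w)$.

**DEFINITION 2.2.** An edge is *residual* if $u_f(v,w)=u(v,w)-f(v,w)$ is positive. Given *prices* $p:V\to\mathbb R$, its *reduced cost* is $c_p(v,w)=c(v,w)+p(v)-p(w)$. A residual edge is *admissible* if its reduced cost is negative. The pseudoflow is *$\varepsilon$-optimal* for $p$ if every residual edge has reduced cost at least $-\varepsilon$.

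The successive approximation algorithm starts with $f=0$, $p=0$, and $\varepsilon=C=\max|c(v,w)|$. It repeatedly halves $\varepsilon$ and calls REFINE, which turns a $2\varepsilon$-optimal circulation into an $\varepsilon$-optimal one. If the costs are integers, the circulation is optimal once $\varepsilon<1/n$ [GT2].

```
REFINE:
  for every edge (v,w) with c_p(v,w) < 0 do
     f(v,w) := u(v,w);  f(w,v) := -u(v,w);
  while some node is active do
     apply an applicable PUSH or RELABEL.

PUSH(v,w):    {applicable if v is active and (v,w) is admissible}
  δ := min{e(v), u_f(v,w)};
  f(v,w) := f(v,w) + δ;  f(w,v) := f(w,v) - δ.

RELABEL(v):   {applicable if v is active and no admissible edge leaves v}
  p(v) := max{p(w) - c(v,w) : (v,w) residual} - ε.
```

We also allow PUSH$(v,w)$ on a residual edge with $c_p(v,w)=0$ if the preceding operation was RELABEL$(v)$. We call this a *zero push*. A push is *saturating* if it leaves $u_f(v,w)=0$.

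As in [GT2], we keep the nodes in a list. The initial order is arbitrary, and a node moves to the front when it is relabeled. The words *precedes* and *follows* refer to this list. The next two lemmas are from [GT2]. We include proofs to cover zero pushes.

**LEMMA 2.1.** *After the initialization, $f$ is always $\varepsilon$-optimal. An edge $(v,w)$ can become admissible only when $v$ is relabeled, and while it is admissible $v$ precedes $w$.*

PROOF. The initialization leaves no admissible edge. An edge made residual by a push has nonnegative reduced cost. RELABEL$(v)$ lowers $p(v)$ by at least $\varepsilon$. Afterwards the residual edges leaving $v$ have reduced cost at least $-\varepsilon$, those entering $v$ have nonnegative reduced cost, and $v$ is first in the list. □

**LEMMA 2.2.** *Let $R$ and $S$ be the numbers of relabelings and of saturating pushes in a refinement. Each node is relabeled at most $3n$ times, so $R\le3n^2$. Moreover, $S\le3nm+R$.*

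PROOF. Let $f^0,p^0$ be the input, and let $v$ be active. Decomposing $f^0-f$ gives a simple path from $v$ to a node $z$ with $e(z)<0$. Its edges are residual for $f$, and their reverses are residual for $f^0$. In particular, the maximum in RELABEL is over a nonempty set.

The node $z$ has never been active, so $p(z)=p^0(z)$. Adding $c_p\ge-\varepsilon$ along the path to $c_{p^0}\ge-2\varepsilon$ along its reverse gives $p(v)\ge p^0(v)-3n\varepsilon$. A node is still active just after it is relabeled, so the first claim follows.

By Lemma 2.1, each edge becomes admissible at most $3n$ times. There are at most $R$ zero pushes. This bounds $S$. □

The $O(n^3)$ bound comes from sweeping through the list, at a cost of $n$ nonsaturating pushes per sweep and one new sweep per relabeling. We shall need only one new sweep per $L$ relabelings, where $L\ge1$ is an integer parameter. To this end each excess remembers the path by which it came, and steps back along it after a relabeling. The difficulty is that excesses merge, and a merged excess may be too large to go back along either of its two paths. We therefore make an excess run $L$ steps ahead before another is allowed to catch up with it.

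**DEFINITION 2.3.** A *trail* is a path $T=(v_0,\dots,v_k)$ of *length* $k\ge0$ such that:

(i) its *head* $v_k$ is active, and none of its nodes has negative excess;

(ii) for $1\le i\le k$, the node $v_{i-1}$ precedes $v_i$, $\ -\varepsilon\le c_p(v_{i-1},v_i)<0$, and $u_f(v_i,v_{i-1})>0$.

The rule maintains node-disjoint trails that together contain all active nodes. Initially each active node is a trail of length zero. To *shorten* a path is to delete its last node for as long as that node is not active. The path may disappear in this way.

All pushes and relabelings are made by the following three *moves* of a trail $T=(v_0,\dots,v_k)$.

```
ADVANCE(T,w):   {(v_k,w) is admissible and w is on no trail}
  PUSH(v_k,w);  append w to T;  shorten T.

RETREAT(T):     {no admissible edge leaves v_k}
  RELABEL(v_k);
  if k > 0 then
     PUSH(v_k,v_{k-1});  delete v_k from T;
     if v_k is still active then make it a new trail of length zero.

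JOIN(T,T',w):   {(v_k,w) is admissible and w is on the trail T'}
  append to T the part of T' from w to its head;  discard T';
  PUSH along each edge from v_k to the new head, in order.
```

**DEFINITION 2.4.** An advance is *quiet* if its push is nonsaturating and $w$ had zero excess before it. Every other move is an *event*. A retreat *fails* if $v_k$ is active after it, as always happens when $k=0$.

Each trail has an *age*, which is zero when the trail is created. A quiet advance raises the age by one, and an event resets it to zero. A trail is *young* if its age is less than $L$, and *ripe* if its age and its length both equal $L$.

Two further operations change the trails without moving flow.

```
CUT(T):   {T has age L}
  if the length of T exceeds L then
     keep only the last L edges of T, with their end nodes;
     shorten the path formed by the removed nodes;
     if anything is left of it then make it a new trail.

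TRIM:     {all trails are ripe}
  let z be the first node in the list that lies on a trail;
  delete z from its trail and set the age of that trail to L - 1.
```

By Definition 2.3(ii), TRIM deletes the first node of a trail. The *trail rule* is the following implementation of the loop of REFINE.

```
MAIN LOOP:
  while there is a trail do
     if some trail T is young then WORK(T) else TRIM.

WORK(T):   {T is young}
  STEP(T);
  if T advanced quietly and now has age L then CUT(T).

RUN(T):    {T is ripe}
  repeat L times
     STEP(T);
     if the move of T was an event then return false;
  return true.

STEP(T):   {ends with exactly one move of T}
  let v be the head of T;
  loop
     if no admissible edge leaves v then {RETREAT(T); return};
     choose any admissible edge (v,w);
     if w is on no trail then {ADVANCE(T,w); return};
     let T' be the trail containing w;
     if T' is young then WORK(T')
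     else if RUN(T') then {JOIN(T,T',w); return}.
```

The choice of a young trail in the main loop is arbitrary. So is the choice of an edge in STEP, which may differ each time it is made.

**LEMMA 2.3.** *The trail rule applies only applicable operations, and it maintains node-disjoint trails containing all active nodes. Furthermore:*

(i) *If a trail has age $a$, then its last $a$ edges are admissible, their tails have zero excess, and their reverses have residual capacity at least the excess of the head.*

(ii) *When JOIN$(T,T',w)$ is called, $T'$ has age and length $2L$, and at least $L$ of its edges come after $w$.*

PROOF. We use induction on the operations. A move affects only nodes of the trails named in it and, in an advance, one node that was on no trail. The last $a$ edges of a trail of age $a$ were added by consecutive quiet advances. Each of these emptied its tail and carried exactly the present excess of the head. Nothing has touched these edges or their end nodes since, which proves (i).

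Next we show that nested calls do not interfere with one another. Let STEP$(T_1),\dots,$ STEP$(T_r)$ be the unfinished calls, from the outermost to the innermost. We claim that the heads of $T_1,\dots,T_r$ are distinct and occur in this order in the list.

Suppose that STEP$(T_r)$ chooses $(v,w)$ with $w$ on $T'$. Then $v$ precedes $w$, and $w$ equals or precedes the head of $T'$. Hence $T'$ is none of $T_1,\dots,T_r$, and the claim holds when STEP$(T')$ is called. It follows that a trail with an unfinished call is untouched until the move that ends that call. In particular its head is not relabeled before then, so the order of these heads persists.

As long as $T'$ makes only quiet advances in RUN$(T')$, it still contains $w$, and $p(v)$, $p(w)$, and $f(v,w)$ do not change. So $(v,w)$ stays admissible. This proves the claim for every call made by RUN$(T')$, and shows that $(v,w)$ is admissible if a join follows.

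An age rises to $L$ only in WORK, where CUT then makes the trail ripe. An age exceeds $L$ only during RUN, and RUN ends with an event of that trail or is followed by a join that discards it. Thus every trail examined by the main loop, or found by STEP to contain $w$, is young or ripe. In a join, $w$ was on $T'$ when $T'$ was ripe, and $T'$ has since made $L$ quiet advances. This proves (ii).

By (i) and (ii), every push of a join uses an admissible edge, and each makes the tail of the next one active. The nodes dropped from $T'$ are inactive, as is the node dropped by TRIM. Every edge newly placed on a trail is admissible and is then pushed along, so it satisfies Definition 2.3(ii).

Finally, in a retreat with $k>0$, the edge $(v_k,v_{k-1})$ is residual and has reduced cost at most $\varepsilon$ before the relabeling. Afterwards its reduced cost is at most zero. So the push is applicable, possibly as a zero push, and it makes the new head $v_{k-1}$ active. □

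**LEMMA 2.4.** *The number $K$ of events is at most $R+2S+n$, and the trail rule terminates with an $\varepsilon$-optimal circulation.*

PROOF. There are $R$ retreats, and at most $S$ other events contain a saturating push. Each remaining event is a nonsaturating advance onto a node with negative excess, or a join all of whose pushes are nonsaturating. Either kind lowers the number of nodes with nonzero excess. This number is at most $n$ initially, and only a saturating push can raise it, by at most one. So there are at most $n+S$ such events.

After the last event the list is fixed, and every move carries an excess to a later node. Hence there are finitely many moves. Each trim is followed by a call of STEP, and each call of STEP leads to a move after at most $n$ nested calls. The rule therefore terminates. At that point no node is active, and Lemma 2.1 applies. □

The next definition measures how many steps back the excess on a trail is sure to be able to take.

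**DEFINITION 2.5.** For a path $(v_0,\dots,v_k)$, put $\rho_0=0$ and $\rho_i=u_f(v_i,v_{i-1})$ for $i\ge1$. The path is *$h$-safe* if
$$\sum_{j=i}^{\min\{k,\ i+h-1\}}e(v_j)\le\rho_i\qquad\text{for all }0\le i\le k .$$
We call the nodes in this sum the *window* at $i$.

An $h$-safe trail is $h'$-safe for every $h'\le h$, and its prefixes are $h$-safe. By Lemma 2.3(i), a ripe trail is $L$-safe, and after a trim it is $(L-1)$-safe.

**LEMMA 2.5.** *Suppose that all trails are $h$-safe, where $1\le h\le L$. Then they are all $h$-safe after an advance, a join, or a cut. A retreat does not fail, and leaves all trails $(h-1)$-safe.*

PROOF. First observe that a push along an edge $(v_{i-1},v_i)$ of an $h$-safe path keeps it $h$-safe. The only window that gains excess is the window at $i$, and $\rho_i$ gains the same amount.

In an advance, $w$ has nonpositive excess beforehand. So $T$ with $w$ appended is $h$-safe before the push, and hence after it. If $w$ is then deleted, what remains is a prefix of the old trail in which no excess has grown.

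A cut leaves a ripe trail and possibly a prefix of the old trail.

For a join, let $T=(v_0,\dots,v_k)$, and let $(v_0,\dots,v_l)$ be the new trail, with $v_{k+1}=w$. By the first observation, it suffices to check this path before the pushes. By Lemma 2.3, we have $l\ge k+1+L$, and $v_{k+1},\dots,v_{l-1}$ have zero excess. Since $h\le L$, no window at an index $i\le k+1$ contains $v_l$. So for $i\le k$ the inequality is the one that held in $T$, and for $i=k+1$ its left side is zero. For $i>k+1$, the left side is at most $e(v_l)$, and $\rho_i\ge e(v_l)$ by Lemma 2.3(i) applied to $T'$.

In a retreat, the inequality at $k$ reads $0<e(v_k)\le\rho_k$. Hence $k>0$ and the push empties $v_k$. For $i<k$, the value $\rho_i$ does not change. The excess now in the window at $i$ for $h-1$ was previously in the window at $i$ for $h$. □

**DEFINITION 2.6.** A *phase* is a maximal sequence of consecutive trims with no failed retreat between them.

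**LEMMA 2.6.** *There are at most $1+R/L$ phases, and each consists of at most $n$ trims.*

PROOF. Just after a trim, all trails are $(L-1)$-safe. By Lemma 2.5, none of the first $L-1$ retreats before the next trim can fail. So at least $L$ relabelings separate two consecutive phases, which proves the first claim.

During a phase, every node on a trail follows every node trimmed so far in that phase. Indeed, a trim removes the earliest node that is on a trail. An advance adds a node that follows a head. Joins and cuts add no nodes. A retreat that does not fail moves one node to the front of the list, but also removes that node from the trails. Therefore no node is trimmed twice in a phase. □

**THEOREM 2.1.** *Let zero pushes be allowed. For all real capacities and costs, and however its free choices are made, the trail rule makes at most*
$$7L(R+2S+n)+n+\frac{nR}{L}$$
*pushes in a refinement. For $L=\lceil n/\sqrt m\,\rceil$ this is $O(n^2\sqrt m)$.*

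PROOF. We count three kinds of pushes.

(i) *Pushes in events.* A join makes at most $2L+1$ pushes, and any other event at most one. The total is at most $3KL$.

(ii) *Quiet advances that end a STEP called by RUN.* Charge each call of RUN to the event that makes it return false, or to the join that follows if it returns true. An event is charged at most once in each way. So there are at most $2K$ calls, and at most $2KL$ such advances.

(iii) *Quiet advances that end a STEP called by WORK.* Each of these lowers
$$\Phi=\sum_T\max\{0,\ L-\operatorname{age}(T)\}$$
by one. The potential $\Phi$ rises by $L$ when a trail is created, by at most $L$ when an event resets an age, and by one in a trim. Every trail eventually disappears, trails disappear only in events, and at most one disappears per event. So at most $K$ trails are created, including the initial ones. By Lemma 2.6, there are at most $2KL+n+nR/L$ advances of this kind.

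Adding the three bounds and using Lemma 2.4 gives the first claim. By Lemma 2.2 the bound is $O(nmL+n^3/L)$, and the stated value of $L$ lies between $n/\sqrt m$ and $2n/\sqrt m$. □

**COROLLARY 2.1.** *With zero pushes allowed, REFINE can be implemented with linked lists to run in $O(n^2\sqrt m)$ time. For integer costs, the successive approximation algorithm then runs in $O(n^2\sqrt m\log(nC))$ time.*

PROOF. Store each trail as a doubly linked list with its length and age, and let each node point to its trail. Keep a list of the young trails.

Each call of STEP ends in a move, and every other iteration of its loop makes at least one further call of STEP. So the number of iterations is at most twice the number of moves. To find an admissible edge, scan the edges of $v$ with a pointer that is reset when $v$ is relabeled. This is correct by Lemma 2.1. Scanning and relabeling take $O(nm)$ time in all, plus constant time per iteration.

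A join takes $O(L)$ time. A cut takes constant time if the length is $L$. Otherwise it is the first cut of that trail since its age was zero, and the $L$ quiet advances made since then pay for it. The deletion of a node by shortening is charged to its entry into the trails.

Within a phase, the search for the next node to trim resumes from the node trimmed last. This is correct by the proof of Lemma 2.6. Nodes move only to the front of the list, so these searches take $O(n)$ time per phase. The total time is $O(nmL+n^3/L)$. □

Zero pushes can be avoided by rounding. At the start of a refinement, choose antisymmetric costs $c'$ that are odd multiples of $\varepsilon/2$ and satisfy $|c'-c_p|\le\varepsilon/2$. Run REFINE with costs $c'$, new prices $p'=0$, and parameter $\varepsilon/2$. The prices $p'$ remain multiples of $\varepsilon$, so no reduced cost is ever zero. The input is $(5\varepsilon/2)$-optimal for $c'$, so Lemma 2.2 holds with $6n$ in place of $3n$. The output is $\varepsilon$-optimal for the costs $c$ and the prices $p+p'$. Thus the same asymptotic bounds hold with the unaltered operations of [GT2], applied to rounded costs.

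We now show that no rule for selecting nodes can give Theorem 2.1 on its own. In the usual *current-edge* implementation, each node has a fixed list of edges, scanned with a pointer as above, and every push uses the edge at the pointer. By Lemma 2.1, this is the first admissible edge in the list.

**THEOREM 2.2.** *For every $k\ge2$ there is a network with $3k+2$ nodes and $8k+2$ edges, and an ordering of its edge lists, on which the current-edge implementation makes more than $k^3$ nonsaturating pushes in the first refinement, whatever rule selects the active node.*

PROOF. The nodes are $x_0,\dots,x_{2k+1}$ and $y_1,\dots,y_k$. Let $M=2k^2$. The edges are those in the table, together with their reverses, which have capacity zero.

| Edge | Cost | Capacity |
|---|---|---|
| $(x_{i+1},x_i)$, $0\le i<k$ | $-1$ | $M$ |
| $(x_{i+1},x_i)$, $k\le i<2k$ | $-1$ | $1$ |
| $(x_{2k+1},x_{2k})$ | $-4$ | $1$ |
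| $(x_0,y_j)$, $1\le j\le k$ | $1$ | $M$ |
| $(y_j,x_k)$, $1\le j\le k$ | $0$ | $M$ |

Call $(x_i,x_{i+1})$ the *up edge* of $x_i$, and $(x_i,x_{i-1})$ its *down edge*. The list of $x_i$ begins with its up edge if $i<k$, and with its down edge otherwise. The list of $y_j$ begins with $(y_j,x_k)$.

Since $C=4$, the first refinement has $\varepsilon=2$. Its initialization saturates all down edges, giving $e(x_0)=M$, $e(x_k)=1-M$, and $e(x_{2k+1})=-1$. Write $q=-p$, and call $q(w)+c(v,w)$ the *level* of $(v,w)$. A residual edge leaving $v$ is admissible exactly when its level is below $q(v)$. A relabeling sets $q(v)$ to two more than the least level of a residual edge leaving $v$.

We describe rounds $t=0,\dots,k-1$. Every push in them empties its tail, so there is only one active node at any time. At the start of round $t$ this node is $x_0$, all up edges are residual, and
$$q(x_i)=3t\quad(i\le k),\qquad q(x_{k+i})=3\max\{0,t-i\}\quad(i\ge1).$$
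Also $q(y_j)=3t+1$, except that $q(y_j)=0$ when $t=0$. The round has three parts.

(i) For $i=0,\dots,k-1$, when the excess is at $x_i$, the up edge has level $3t+1$ and no residual edge leaving $x_i$ has a smaller level. So $q(x_i)$ becomes $3t+3$ and the excess moves up. In round 0, the node $x_k$ absorbs all but one unit.

(ii) For $i=0,\dots,t-1$, the unit finds at $x_{k+i}$ a down edge of level $q(x_{k+i})+2$ and an up edge of level $q(x_{k+i})-2$. The edges $(x_k,y_j)$ are residual only when $t\ge1$, and then have level $q(x_k)+1$. So the unit moves up to $x_{k+t}$ without any relabeling. Then, for $i=t,\dots,0$, it finds at $x_{k+i}$ an up edge of level $q(x_{k+i})+1$ and a down edge of level $q(x_{k+i})+2$. So $q(x_{k+i})$ rises by 3 and the unit moves down.

(iii) Now $q(x_i)=3t+3$ for all $i\le k$. Between these nodes the down edges are admissible and the up edges are not, so the unit descends to $x_0$. All edges $(x_0,y_j)$ are admissible, and the unit takes one of them. At $y_j$ the edges to $x_0$ and $x_k$ have levels $3t+2$ and $3t+3$. So $q(y_j)$ becomes $3t+4$, and the unit moves to $x_k$ and descends to $x_0$ again. The edge $(x_0,y_j)$ is no longer admissible. This happens once for each $j$, after which the conditions for round $t+1$ hold.

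Each round contains one ascent from $x_0$ to $x_k$ and $k+1$ descents, so the up edges are residual when they are needed. The first ascent reduces the flow on the down edges of capacity $M$ to zero, and $k(k+1)<M$. Hence no push in a descent, or along $(x_0,y_j)$ or $(y_j,x_k)$, is saturating. The descents alone make $k^2(k+1)$ nonsaturating pushes. □

After each relabeling in this example, the first edge in the list is admissible, so allowing zero pushes changes nothing. Slow examples for $\varepsilon$-relaxation are also discussed in [BE]. The feature of ours that matters here is that it never offers a choice of node.

Several ingredients of the trail rule come from earlier work. An excess moving by quiet advances is essentially a flow atom of [CM] and [T], and the threshold $n/\sqrt m$ is theirs. In those papers, the disjointness of the traces of atoms [CM] or of their future courses [T] is a consequence of the largest-label rule. Here the algorithm has to enforce disjointness. Atoms that step back along their own paths, but never merge, are used for blocking flows in [GT3]. Disjoint path fragments are stored in [GN], and searches along admissible paths of bounded length are used in [G]. What is new is the delayed merge, together with Lemma 2.5, which shows that after any trim the next $L-1$ retreats succeed however the excesses split and merge.

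## 3. Conclusion.

Goldberg and Tarjan offered their results as evidence that minimum-cost circulations are not much harder to find than maximum flows. Theorem 2.1 extends this comparison to the $O(n^2\sqrt m)$ bound on the number of pushes, provided that zero pushes are allowed or the costs are rounded. Theorem 2.2 shows where the two problems differ. For maximum flows, a good choice of nodes gives this bound with any choice of edges, while with costs no choice of nodes does.

We do not know whether some other rule makes $o(n^2\sqrt m)$ pushes per refinement, or whether the bound can be reached with neither zero pushes nor rounding. The trail rule leaves the choice of forward edges free, so it can be combined with heuristics for that choice. We have not tested it experimentally.

## References

[AGOT] R. K. Ahuja, A. V. Goldberg, J. B. Orlin, and R. E. Tarjan, Finding Minimum-Cost Flows by Double Scaling, *Math. Programming*, **53** (1992), 243–266.

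[BE] D. P. Bertsekas and J. Eckstein, Dual Coordinate Step Methods for Linear Network Flow Problems, *Math. Programming*, **42** (1988), 203–243.

[CKL] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, Maximum Flow and Minimum-Cost Flow in Almost-Linear Time, arXiv:2203.00671, 2022.

[CM] J. Cheriyan and S. N. Maheshwari, Analysis of Preflow Push Algorithms for Maximum Network Flow, *SIAM J. Comput.*, **18** (1989), 1057–1086.

[CMe] J. Cheriyan and K. Mehlhorn, An Analysis of the Highest-Level Selection Rule in the Preflow-Push Max-Flow Algorithm, *Inform. Process. Lett.*, **69** (1999), 239–242.

[G] A. V. Goldberg, The Partial Augment-Relabel Algorithm for the Maximum Flow Problem, *Proceedings of the 16th European Symposium on Algorithms*, 2008, pp. 466–477.

[GN] Z. Galil and A. Naamad, An $O(EV\log^2V)$ Algorithm for the Maximal Flow Problem, *J. Comput. System Sci.*, **21** (1980), 203–217.

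[GT1] A. V. Goldberg and R. E. Tarjan, A New Approach to the Maximum-Flow Problem, *J. Assoc. Comput. Mach.*, **35** (1988), 921–940.

[GT2] A. V. Goldberg and R. E. Tarjan, Finding Minimum-Cost Circulations by Successive Approximation, *Math. Oper. Res.*, **15** (1990), 430–466.

[GT3] A. V. Goldberg and R. E. Tarjan, A Parallel Algorithm for Finding a Blocking Flow in an Acyclic Network, *Inform. Process. Lett.*, **31** (1989), 265–271.

[HJS] B. Haeupler, Y. Jiang, and T. Saranurak, Combinatorial Minimum Cost Flow in Almost-Linear Time on Dense Graphs, arXiv:2610.32556, 2026.

[KK] Z. Király and P. Kovács, Efficient Implementations of Minimum-Cost Flow Algorithms, arXiv:1207.6381, 2012.

[T] L. Tunçel, On the Complexity of Preflow-Push Algorithms for Maximum-Flow Problems, *Algorithmica*, **11** (1994), 353–359.

[W] A. Wice, Maximum Flow and Minimum-Cost Flow in Near-Linear Time, arXiv:2612.21496, 2026.
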